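# Minimax Regression Estimation with $k$-Wise Weakly Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**— Neural network estimators attain the dimension-independent rate $\sqrt{\log N/N}$ for regression functions on $\mathbb R^d$ with a finite first Fourier moment. Known extensions to time series restrict the dependence among unboundedly many observations, whereas variance calculations for kernel estimators involve only two. We ask how many observations at a time must be nearly independent. Suppose that a mixing condition is imposed on at most $k$ observations at a time, that $\kappa=2\lfloor k/2\rfloor$, and that the Fourier moment of order $s$ is bounded. For $s\kappa<d$, we show that the minimax risk has exact order $N^{-s\kappa/(s\kappa+d)}$. Thus, for $s=1$, the dimension-independent rate is attainable if and only if $\kappa\ge d$. The lower bound holds for stationary, exactly $k$-wise independent observations with independent design points and binary responses. For processes that are also $m$-dependent, we show that the relevant quantity, up to a constant factor, is $k$ times the effective number of observations.

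**Index Terms**— Minimax regression estimation, mixing processes, $k$-wise independence, neural networks, curse of dimensionality, Sidon sets.

## I. INTRODUCTION

Let $\{X_i,Y_i\}_{i=-\infty}^{\infty}$ be a stationary process with values in $[-1,1]^d\times[-1,1]$. We wish to estimate
$$f^*(x)=E[Y_1\mid X_1=x]$$
from $N$ consecutive observations.

For independent and identically distributed (i.i.d.) observations, and for $f^*$ with a finite first Fourier moment, Barron [2], [3] obtained a neural network estimator with risk $O(\sqrt{\log N/N})$. For minimax results in that setting, see Klusowski and Barron [13] and Ma and Yang [16]. Modha and Masry [17] extended Barron's bound to $m$-dependent and to exponentially strongly mixing observations, replacing $N$ by an effective number of observations. Later work on networks with mixing data includes [7], [12], and [14].

In [17, Remark 2.3], the network estimator is compared with the kernel estimator, whose rate $N^{-2s/(2s+d)}$ for $s$ derivatives deteriorates with $d$. It is noted there that the kernel estimator tolerates a slower decay of the mixing coefficient. The assumptions differ in a second way as well. The variance of a kernel average depends only on bivariate distributions, so a mixing condition on pairs is the natural tool for it [5]. The exponential inequalities behind the network estimator involve a growing number of observations.

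In this paper, we ask whether this second difference is real: *how many observations at a time must be nearly independent if the curse of dimensionality is to be avoided?* The answer is $d$, rounded up to an even integer. Below this threshold we find the exact minimax rate. For pairs, it is the kernel rate.

Previously, Bradley and Pruss [6] showed that stationarity and $k$-wise independence do not imply the central limit theorem. Losses caused by having only finitely many moments are known for thresholding [1] and for least squares [10] with independent heavy-tailed errors. In contrast, our responses are bounded and our lower bounds apply to every estimator. We know of no earlier minimax result for Barron's class under dependence conditions of finite order.

In Section II, we state the assumptions, the estimator, and the results. In Section III, we prove the upper bounds. In their basic form these use standard moment and union bounds. For $m$-dependent processes, a modified empirical loss multiplies the number of usable moments by the number of independent stretches in the sample.

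In Section IV, we prove the lower bounds, which are the main contribution. We hide a second sinusoid in the noise, in such a way that the data are symmetric in the true and the false sinusoid. Placing the design on a Sidon set makes the false sinusoid exactly invisible to any $k$ observations.

The Appendix contains three known auxiliary results.

## II. REGRESSION ESTIMATION UNDER MIXING OF FINITE ORDER

### A. Notions of Dependence

Write $Z_i=(X_i,Y_i)$. Fix an integer $k\ge2$ and set $\kappa=2\lfloor k/2\rfloor$.

*Definition 2.1:* For $j\ge1$, let
$$\alpha_k(j)=\sup|P[FG]-P[F]P[G]|.$$
The supremum is over $F\in\sigma(Z_i,\,i\in I)$ and $G\in\sigma(Z_i,\,i\in J)$, where $|I|+|J|\le k$ and $\min J-\max I\ge j$.

The coefficient $\alpha_k$ is at most the strong mixing coefficient. It vanishes identically if and only if the process is *$k$-wise independent*, that is, any $k$ of the $Z_i$ are independent.

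*Assumption 2.1 Mixing of Order $k$:* For a given $\Lambda\ge0$,
$$\sum_{j\ge1}j^{\kappa/2-1}\alpha_k(j)\le\Lambda .$$

*Definition 2.2:* The process is *$m$-dependent* if $\{Z_i\}_{i\le0}$ and $\{Z_i\}_{i>m}$ are independent. As in [17], its effective number of observations is $N^{(m)}=\lfloor N/(m+1)\rfloor$.

### B. The Target Regression Functions

*Assumption 2.2 Fourier Moment:* We have $X_1\in[-1,1]^d$ and $|Y_1|\le1$. For given $s\ge1$ and $C>0$, a version of $f^*$ satisfies, on $[-1,1]^d$,
$$f^*(x)=f^*(0)+\int(e^{\mathrm i w\cdot x}-1)\tilde f(w)\,dw,\qquad \int\max\{\|w\|_1,\|w\|_1^s\}\,|\tilde f(w)|\,dw\le C .$$

For $s=1$ this is the class of [17], with the response rescaled. As there, the distribution $P_X$ of $X_1$ is arbitrary. Write
$$r(g,f^*)=\int(g-f^*)^2\,dP_X,\qquad \mathcal R_N=\inf_{\hat f}\ \sup\ E[r(\hat f,f^*)].$$
The infimum is over estimators based on $Z_1,\dots,Z_N$. The supremum is over stationary processes satisfying Assumptions 2.1 and 2.2.

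### C. Networks and Estimators

Fix an integer $B\ge1$, which will be the number of independent stretches of data. The basic case is $B=1$. Let $N\ge\max\{2,B\}$, and set
$$q=\kappa B,\qquad n=\lceil\sqrt N\rceil,\qquad R=N^{q/(2sq+2d)},\qquad \langle w\rangle=\max\{1,\|w\|_1\}.$$
Let $V=V(s,C)$ be the constant of Lemma 2.2 below. We use networks with $n$ cosine units,
$$f_\nu(x)=\sum_{p=1}^n c_p\cos(w_p\cdot x+\theta_p).$$
The parameter $\nu$ ranges over the compact set $S_N$ defined by
$$c_p\ge0,\qquad 0\le\theta_p\le2\pi,\qquad \|w_p\|_1\le R,\qquad \sum_p c_p\langle w_p\rangle^s\le V. \tag{1}$$

For $a\in\{0,1\}$, let $\phi^a_{w,\theta}(x,y)=y^a\cos(w\cdot x+\theta)$. Then
$$f_\nu^2-2yf_\nu=2\sum_pc_p\,\phi^1_{w_p,\theta_p+\pi}+\frac12\sum_{p,p'}\sum_{\pm}c_pc_{p'}\,\phi^0_{w_p\pm w_{p'},\,\theta_p\pm\theta_{p'}} . \tag{2}$$
All coefficients on the right-hand side are nonnegative.

Starting at time 1, mark $B$ stretches of $l=\lceil N/B^2\rceil$ consecutive observations, omitting $\lfloor N/B\rfloor-1$ observations between successive stretches. They fit in the sample, since
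$$Bl+(B-1)(\lfloor N/B\rfloor-1)<N+1 .$$
Let $P_b\phi$ be the average of $\phi(Z_i)$ over the $b$th stretch. Define $\hat\ell(\nu)$ by replacing each $\phi$ on the right-hand side of (2) with $\max_{b\le B}P_b\phi$. Our estimator is
$$\hat f_N=f_{\hat\nu},\qquad \hat\nu\in\arg\min_{\nu\in S_N}\hat\ell(\nu), \tag{3}$$
with a measurable choice of minimizer. For $B=1$, this is ordinary least squares over $S_N$.

### D. Rates of Convergence

Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on $d,s,k,C,\Lambda$, and $B$.

**Theorem 2.1 Minimax Rate:** For all sufficiently large $N$,
$$c\,N^{-s\kappa/(s\kappa+d)}\le\mathcal R_N\le K\,N^{-s\kappa/(s\kappa+d)}\qquad\text{if } s\kappa<d.$$
Moreover, $\mathcal R_N=O(\sqrt{\log N/N})$ if and only if $s\kappa\ge d$.

Theorem 2.1 follows from Theorem 2.2 with $B=1$ and from Part a) of Theorem 2.3.

**Theorem 2.2 Upper Bounds:** Let Assumptions 2.1 and 2.2 hold. Suppose that either $B=1$, or the process is $m$-dependent with $N^{(m)}\ge B$. Then the estimator (3) satisfies
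$$E[r(\hat f_N,f^*)]\le K\begin{cases}N^{-sq/(sq+d)},& sq<d,\\ (\log N)^{1/q}N^{-1/2},& sq=d,\\ N^{-1/2},& sq>d.\end{cases}$$

**Theorem 2.3 Lower Bounds:** Let $N$ be sufficiently large and let $\hat f$ be any estimator. In each of the following cases, there is a stationary $k$-wise independent process that satisfies Assumption 2.2, has $Y_i\in\{-1,1\}$, and has the stated properties.

a) The process is $(3N-1)$-dependent, the $X_i$ are i.i.d. and uniform on a finite union of cubes, and
$$E[r(\hat f,f^*)]\ge c\,N^{-s\kappa/(s\kappa+d)} .$$
For $k\le3$, the union is all of $[-1,1]^d$.

b) The process is $(3N-1)$-dependent, the $X_i$ are i.i.d. and uniform on $[-1,1]^d$, and
$$E[r(\hat f,f^*)]\ge c\,N^{-2s\kappa/(2s\kappa+d)} .$$

c) Suppose that $\tau=\lfloor(d-1)/(k(2B+1))\rfloor\ge1$. The process is $m$-dependent with $N^{(m)}\ge B$, the distribution $P_X$ is uniform on $[-1,1]^d$, and
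$$E[r(\hat f,f^*)]\ge c\,N^{-2s/\tau}.$$

Theorem 2.3 is proved in Section IV. We prove Theorem 2.2 in two steps: we bound the risk by a deterministic index of resolvability, and then we bound the approximation error in that index.

**Lemma 2.1 Risk and Resolvability:** Let $\sigma=2K_0B/\sqrt N$, where $K_0=K_0(k,\Lambda)$ is as in Lemma A1. Under the hypotheses of Theorem 2.2,
$$E[r(\hat f_N,f^*)]\le\min_{\nu\in S_N}r(f_\nu,f^*)+(2V+V^2)\,\sigma\Big[\sqrt B+4\Big(17^d\!\!\sum_{0\le j\le\log_2R}\!\!2^{j(d-sq)}\Big)^{1/q}\Big]. \tag{4}$$

The proof is in Section III.

**Lemma 2.2 Approximation Error:** There is a constant $V$, depending only on $s$ and $C$, such that Assumption 2.2 implies
$$\min_{\nu\in S_N}r(f_\nu,f^*)\le V^2(R^{-2s}+n^{-1}).$$

*Proof:* Choose a Schwartz function $g$ such that $t=\int e^{\mathrm i ut}g(u)\,du$ for $|t|\le1$. Put $K_s=\int(1+|u|)^s|g(u)|\,du$, so that $K_s\ge1$. With $e_j$ denoting the coordinate vectors, on $[-1,1]^d$ we have
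$$e^{\mathrm i w\cdot x}-1=\sum_{j=1}^d\mathrm i w_j\int_0^1\!\!\int e^{\mathrm i(tw+ue_j)\cdot x}g(u)\,du\,dt .$$
Use this identity for $\|w\|_1\le1$ in Assumption 2.2, and note that $|f^*(0)|\le1+C$. We obtain $f^*(x)=\int e^{\mathrm i w\cdot x}\,d\mu(w)$ for a complex measure $\mu$ with
$$\int\langle w\rangle^s\,d|\mu|\le V:=1+3K_sC .$$
Taking real parts gives $f^*(x)=\int\cos(w\cdot x+\theta(w))\,d|\mu|(w)$. Let $f_R$ be the part of this integral over $\|w\|_1\le R$. Then $|f^*-f_R|\le VR^{-s}$.

We now use Maurey's sampling argument, as in [2]. Let $V_0\le V$ be the mass of $\langle w\rangle^s\,d|\mu|$ on $\|w\|_1\le R$. If $V_0=0$, take $f_\nu=0$. Otherwise, draw $w_1,\dots,w_n$ independently from this measure, normalized, and set $\theta_p=\theta(w_p)$ and $c_p=V_0/(n\langle w_p\rangle^s)$. Then $\nu\in S_N$, and $f_\nu(x)$ has mean $f_R(x)$ and variance at most $V^2/n$. The bound therefore holds on average, and hence for some $\nu$. $\square$

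*Proof of Theorem 2.2:* Combine the two lemmas, noting that $R^{-2s}=N^{-sq/(sq+d)}$ and $N^{-1/2}=R^{-s-d/q}$. If $sq<d$, the sum in (4) is $O(R^{d-sq})$, so the second term of (4) is $O(R^{-2s})$. The sum is $O(\log N)$ if $sq=d$, and it is bounded if $sq>d$. $\square$

### E. Discussion

*Remark 2.1:* For $k=2$ or $3$, Theorem 2.3 a) shows that no estimator improves on the kernel exponent $2s/(2s+d)$, even with an i.i.d. uniform design. Thus the advantage of networks found in [17, Remark 2.3] cannot be obtained from bivariate conditions. For $s=1$ and $k=2,4,6,\dots$, the minimax exponents are
$$\frac2{2+d},\quad\frac4{4+d},\quad\frac6{6+d},\quad\dots$$
until $1/2$ is reached.

*Remark 2.2:* Under $m$-dependence alone, [17] gives the rate $\sqrt{\log N^{(m)}/N^{(m)}}$. Suppose in addition that $\sum_j\alpha_2(j)\le\Lambda$. Taking $s=1$, $k=2$, and $B=d$ in Lemmas 2.1 and 2.2 gives
$$E[r(\hat f_N,f^*)]\le K(C,\Lambda)\,d^{3/2}N^{-1/2}\qquad\text{whenever }N^{(m)}\ge d .$$
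Thus the effective number of observations need not tend to infinity. More generally, for $s=1$ and $N^{(m)}\ge B$, the rate $\sqrt{\log N/N}$ is attainable if $\kappa B\ge d$. By Theorem 2.3 c), it is unattainable if $5k(2B+1)<d$.

*Remark 2.3:* As is usual for minimax bounds, the processes in Theorem 2.3 depend on $N$. Their range of dependence is proportional to $N$. This is unavoidable: if $m=o(N)$, Remark 2.2 restores the rate $N^{-1/2}$.

*Remark 2.4:* We do not determine the exact exponent when $s\kappa>d$, when $B\ge2$, or when $k\ge4$ and the design is required to be uniform. In the last case, for $s\kappa<d$, Theorem 2.3 b) shows that uniformity can improve the exponent by less than a factor of two. We make no claim about the sigmoidal estimator of [17] beyond the lower bounds.

## III. A BOUND ON THE STATISTICAL RISK

Throughout this section the hypotheses of Theorem 2.2 hold, so the $B$ stretches are mutually independent. Write $P\psi=E[\psi(Z_1)]$. Applying Lemma A1 to real and imaginary parts, for every complex $\psi$ with $|\psi|\le1$ we have
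$$\big(E|(P_b-P)\psi|^\kappa\big)^{1/\kappa}\le2K_0/\sqrt l\le\sigma . \tag{5}$$

### A. A Maximal Inequality

For $\rho>0$, define
$$D(\rho)=\sup\Big\{P\phi^a_{w,\theta}-\max_bP_b\phi^a_{w,\theta}:\ a\in\{0,1\},\ \|w\|_1\le\rho,\ \theta\in\mathbb R\Big\}.$$
This is nonnegative, because $\phi^0_{0,0}=1$. The maximum over stretches underestimates $P\phi$ only if every stretch does. This is a one-sided relative of the median-of-means device; see [15] for that device under strong mixing.

**Lemma 3.1:** We have $E[D(\rho)^q]\le2\,(e(\rho+2))^d\,(e\sigma)^q$.

*Proof:* Tile $\mathbb R^d$ with cubes of side $2/d$. Those that meet $\{\|w\|_1\le\rho\}$ lie in $\{\|w\|_1\le\rho+2\}$. Comparing volumes, their number is at most $(\rho+2)^dd^d/d!\le(e(\rho+2))^d$.

Fix $a$ and one such cube, with center $w_0$. Summing over multi-indices $\gamma$, set
$$M_b=\sum_{\gamma}\frac{d^{-|\gamma|}}{\gamma!}\,\big|(P_b-P)(y^ax^\gamma e^{\mathrm i w_0\cdot x})\big| .$$
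The power series of $e^{\mathrm i(w-w_0)\cdot x}$ shows that $|(P_b-P)\phi^a_{w,\theta}|\le M_b$ for all $\theta$ and all $w$ in the cube. Hence
$$P\phi^a_{w,\theta}-\max_bP_b\phi^a_{w,\theta}\le\min_bM_b .$$
Since $\sum_\gamma d^{-|\gamma|}/\gamma!=e$, (5) and Minkowski's inequality give $E[M_b^\kappa]\le(e\sigma)^\kappa$. By independence,
$$E\big[\min_bM_b^{\,q}\big]\le\prod_{b=1}^BE[M_b^\kappa]\le(e\sigma)^q .$$
Summing over $a$ and over the cubes completes the proof. $\square$

### B. Proof of Lemma 2.1

Let $\Gamma=\max_{0\le j\le\log_2R}2^{-js}D(2^{j+2})$. Since $e(2^{j+2}+2)\le17\cdot2^j$ and $2^{1/q}e\le4$, Lemma 3.1 gives
$$E[\Gamma]\le4\sigma\Big(17^d\sum_{0\le j\le\log_2R}2^{j(d-sq)}\Big)^{1/q}. \tag{6}$$

Let $\nu\in S_N$. Given $p,p'$, choose $j$ with $2^j\le\max\{\langle w_p\rangle,\langle w_{p'}\rangle\}<2^{j+1}$. Then $\|w_p\pm w_{p'}\|_1\le2^{j+2}$. The corresponding functions $\phi$ in the second sum of (2) therefore satisfy
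$$P\phi-\max_bP_b\phi\le2^{js}\Gamma\le\langle w_p\rangle^s\langle w_{p'}\rangle^s\,\Gamma .$$
In the same way, the functions in the first sum satisfy this bound with $\langle w_p\rangle^s\Gamma$ on the right. Put $\ell(\nu)=P(f_\nu^2-2yf_\nu)$ and $V'=2V+V^2$. By (1) and (2),
$$\ell(\nu)\le\hat\ell(\nu)+V'\Gamma\qquad\text{for all }\nu\in S_N. \tag{7}$$

Let $\nu^\circ$ minimize $\ell$ over $S_N$. Then
$$E[\ell(\hat\nu)]\overset{(a)}{\le}E[\hat\ell(\nu^\circ)]+V'E[\Gamma]\overset{(b)}{\le}\ell(\nu^\circ)+V'\big(\sqrt B\,\sigma+E[\Gamma]\big).$$
Here (a) follows from (7) and (3). Step (b) holds because the coefficients in (2) sum to at most $V'$, and $E[\max_b|(P_b-P)\phi|]\le\sqrt B\,\sigma$ for each fixed $\phi$, by (5).

Finally, $r(f_\nu,f^*)-\ell(\nu)$ does not depend on $\nu$, so (4) follows from (6). $\square$

## IV. LOWER BOUNDS FOR $k$-WISE INDEPENDENT PROCESSES

We first reduce Theorem 2.3 to the construction of finite random vectors on a grid. We then give one construction for each part.

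### A. A Family of Regression Functions

For an integer $T\ge3$, divide $[-1,1]^d$ into $T^d$ equal cubes $Q_z$, called cells, where $z\in\{0,\dots,T-1\}^d$. The center of $Q_z$ is $x_z=x_0+2z/T$.

Fix a nonzero, infinitely differentiable function $\chi$, compactly supported in $(-1,1)^d$, with $0\le\chi\le1$. Set $\chi_z(x)=\chi(T(x-x_z))$. For $\omega=(w,\theta)\in[0,2\pi)^{d+1}$, define
$$u_\omega(z)=\delta\cos(w\cdot z+\theta),\qquad f_\omega=\sum_zu_\omega(z)\chi_z .$$

**Lemma 4.1:** There is a constant $c_1=c_1(d,s,C)\in(0,1]$ such that, for
$$\delta=c_1T^{-s}, \tag{8}$$
every $f_\omega$ has the representation required in Assumption 2.2.

*Proof:* Extending the sum to all $z\in\mathbb Z^d$ does not change $f_\omega$ on $[-1,1]^d$. With $y=T(x-x_0)$,
$$\sum_{z}e^{\mathrm i w\cdot z}\chi(y-2z)=e^{\mathrm i w\cdot y/2}\sum_ze^{-\mathrm i w\cdot(y-2z)/2}\chi(y-2z).$$
The last sum is 2-periodic in each coordinate, and each of its derivatives is bounded uniformly in $w\in[0,2\pi)^d$. Its Fourier coefficients $g_v$, $v\in\mathbb Z^d$, thus satisfy $\sum_v|g_v|(1+\|v\|_1)^s\le K$.

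Consequently, $f_\omega$ is a sum of exponentials with frequencies $\pm T(w/2+\pi v)$. Their absolute coefficients, weighted by $(1+\|\text{frequency}\|_1)^s$, sum to at most $K\delta T^s$.

Now multiply by a fixed smooth, compactly supported function equal to 1 on $[-1,1]^d$. The product is the inverse Fourier transform of a function $\tilde f$ with $\int(1+\|v\|_1)^s|\tilde f(v)|\,dv\le K'\delta T^s$, where $K'=K'(d,s)$. Take $c_1=\min\{1,C/K'\}$. $\square$

From now on, $\delta$ is given by (8). For an integer $H$, let $\Pi_H$ be the uniform distribution on the $H^{d+1}$ points $\omega$ whose coordinates are multiples of $2\pi/H$.

### B. From Finite Vectors to Stationary Processes

Let $\mathcal A$ be a set of cells, identified with their indices. For functions on $\mathcal A$, write $\langle u,u'\rangle_{\mathcal A}$ for the average of $uu'$, and $\|u\|_{\mathcal A}$ for the corresponding norm.

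A *template with mean $u$* is a $k$-wise independent random vector $W=((z_i,\xi_i))_{i=1}^L$ in which each $z_i$ is uniform on $\mathcal A$, $\xi_i\in\{-1,1\}$, and $E[\xi_i\mid z_i]=u(z_i)$. We use only the means $u=u_\omega$ and $u=0$.

We turn a template into a process by the sliding minimum rule of [21]. Let $W^{(j)}$, $j\in\mathbb Z$, be independent copies of $W$. Let $U_j$, $j\in\mathbb Z$, be i.i.d. uniform variables, independent of these copies. Put
$$J_i=\arg\min_{i-L<j\le i}U_j .$$
At time $i$, read the pair $(z,\xi)$ in position $i-J_i+1$ of $W^{(J_i)}$. Using fresh randomness, draw $X_i$ uniformly from $Q_z$, and then draw $Y_i\in\{-1,1\}$ with mean $\xi\chi_z(X_i)$.

**Lemma 4.2:**

i) The resulting process is stationary, $(L-1)$-dependent, and $k$-wise independent. Its regression function is $\sum_zu(z)\chi_z$. If the $z_i$ of the template are i.i.d., then so are the $X_i$.

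ii) Every estimator $\hat f$ determines an estimator $\hat u$ with $r(\hat f,f^*)\ge c_\chi\|\hat u-u\|_{\mathcal A}^2$, where $c_\chi=2^{-d}\int\chi^2$.

iii) Let $L=3N$, and place a prior on finitely many templates. Suppose that every randomized estimator based on $W$ has Bayes risk $E\|\hat u-u\|_{\mathcal A}^2\ge\beta$. Then every $\hat f$ has risk at least $c_\chi\beta/2$ for one of the resulting processes.

*Proof:* i) The rule is shift invariant, and time $i$ uses only the pairs $(U_j,W^{(j)})$ with $i-L<j\le i$. This gives stationarity and $(L-1)$-dependence. Conditionally on the $U_j$, distinct times read distinct entries of independent templates. The remaining assertions follow.

ii) Let $\hat u(z)\chi_z$ be the orthogonal projection of $\hat f$ onto $\chi_z$ in $L^2(Q_z)$.

iii) The windows defining $J_1,\dots,J_N$ have a union of size $4N-1$ and an intersection of size $2N+1$. Hence $J_1=\dots=J_N$ with probability at least $1/2$. On this event, the sample is obtained from one copy of $W$ by a randomization that does not depend on which template was chosen. Now apply ii). $\square$

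### C. Proof of Theorem 2.3 a)

Let $h=\kappa/2$ and $L=3N$. For large $T$, there is a set $\mathcal A$ of at least $T^{d/h}/2$ cells with the following property:

(S) Two multisets from $\mathcal A$ that have the same size, at most $h$, and the same sum in $\mathbb Z^d$ are equal.

For $h=1$, take all cells. For $h\ge2$, take a prime $p\in[T^{d/h}/2,\,T^{d/h}]$ and write the $p$ integers of Lemma A3 as $d$-digit vectors in base $T$. Equal vector sums give equal integer sums. Smaller multisets can be padded with a common element, so (S) holds.

Let $\eta=\delta\cos\vartheta$, where $\vartheta$ is uniform on $[0,2\pi)$. The next lemma is a version of the classical moment computation for Sidon-type sets; see Rudin [20].

**Lemma 4.3:** Let $\omega\sim\Pi_{kT}$. Every polynomial of degree at most $k$ in $(u_\omega(z))_{z\in\mathcal A}$ has the expectation it would have if these variables were independent copies of $\eta$.

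*Proof:* Let $j\le k$ and $z_1,\dots,z_j\in\mathcal A$, with repetitions allowed. Expanding the cosines gives
$$E\prod_{t=1}^ju_\omega(z_t)=(\delta/2)^j\,\#\Big\{\epsilon\in\{-1,1\}^j:\ \sum_t\epsilon_t=0,\ \sum_t\epsilon_tz_t=0\Big\}. \tag{9}$$
Congruences modulo $kT$ have become equalities here, because all coordinates of these sums are smaller than $kT$ in absolute value.

For odd $j$, the count is zero. For even $j$, we have $j/2\le h$. By (S), the two conditions then hold exactly when $\sum_{t:z_t=z}\epsilon_t=0$ for every $z$. This is the count obtained when each cell has its own independent uniform phase. $\square$

Define the Appell polynomials $a_j$, of degree $j$, by the formal identity
$$\sum_{j\ge0}a_j(y)\frac{t^j}{j!}=\frac{e^{ty}}{E[e^{t\eta}]} .$$
Comparing coefficients gives
$$E[a_j(y+\eta)]=y^j. \tag{10}$$
By scaling, there is a constant $K_1=K_1(k)$ such that $|a_j(y)|\le(K_1\delta)^j$ for $|y|\le2\delta$ and $1\le j\le k$. Set
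$$n_0=\frac{\ln(1+e^{-2k})}{K_1^2\delta^2}.$$

**Lemma 4.4:** For each integer $n'\le n_0$ and each $|y|\le2\delta$, there is a distribution $\lambda_{n',y}$ on $\{-1,1\}^{n'}$ under which
$$E\prod_{i\in S}\xi_i=a_{|S|}(y)\qquad\text{whenever }|S|\le k .$$

*Proof:* We have
$$\sum_{j=1}^k\binom{n'}{j}a_j(y)^2\le\exp(n'K_1^2\delta^2)-1\le e^{-2k}.$$
Apply Lemma A2. $\square$

Fix one such distribution for each $(n',y)$. For each $\omega$, construct a random vector as follows.

1) Draw $z_1,\dots,z_L$ independently and uniformly from $\mathcal A$. Let $n_z$ be the number equal to $z$, and let $G$ be the event that $n_z\le n_0$ for all $z$.

2) Independently, draw $\omega'\sim\Pi_{kT}$.

3) On $G$, draw the $n_z$ signs in cell $z$ from $\lambda_{n_z,\,u_\omega(z)+u_{\omega'}(z)}$, independently for different cells.

4) Off $G$, draw independent signs with means $u_\omega(z_i)$.

**Lemma 4.5:** This vector is a template with mean $u_\omega$.

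*Proof:* Condition on $z_1,\dots,z_L$. Let $|S|\le k$ and $S_z=\{i\in S:z_i=z\}$. On $G$,
$$E\prod_{i\in S}\xi_i=E_{\omega'}\prod_za_{|S_z|}\big(u_\omega(z)+u_{\omega'}(z)\big)\overset{(a)}{=}\prod_zE\big[a_{|S_z|}(u_\omega(z)+\eta)\big]\overset{(b)}{=}\prod_{i\in S}u_\omega(z_i).$$
Here (a) follows from Lemma 4.3, since the product has degree $|S|$ in the variables $u_{\omega'}(z)$, and (b) follows from (10). Off $G$, the same identity is immediate.

These moments determine the conditional distribution of any $k$ signs. Thus any $k$ signs are conditionally independent, with means $u_\omega(z_i)$. Since the $z_i$ are i.i.d., the lemma follows. $\square$

Now take $T=\lceil K_2N^{1/(2s+d/h)}\rceil$. By (8), $n_0$ is a constant multiple of $T^{2s}$. Hence $n_0|\mathcal A|\ge6L$ if $K_2$ is large enough. Each $n_z$ is then binomial with mean at most $n_0/6$, and Chernoff's bound gives
$$P[G^c]\le T^d(e/6)^{n_0}\le1/2\qquad\text{for large }N .$$

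Give $\omega$ the prior $\Pi_{kT}$. The event $G$ is independent of $(\omega,\omega')$. On $G$, the joint distribution of $(\omega,\omega',W)$ is unchanged when $\omega$ and $\omega'$ are interchanged. Therefore every randomized estimator satisfies
$$
\begin{aligned}
E\big[\|\hat u-u_\omega\|_{\mathcal A}^2\,1_G\big]
&=\tfrac12E\big[\big(\|\hat u-u_\omega\|_{\mathcal A}^2+\|\hat u-u_{\omega'}\|_{\mathcal A}^2\big)1_G\big]\\
&\ge\tfrac14P[G]\,E\|u_\omega-u_{\omega'}\|_{\mathcal A}^2\ \ge\ \delta^2/8 ,
\end{aligned}\tag{11}
$$
because each $u_\omega(z)$ has mean zero and variance $\delta^2/2$. Finally,
$$\delta^2=c_1^2T^{-2s}\ge cN^{-s\kappa/(s\kappa+d)} .$$
Part a) follows from Lemmas 4.1 and 4.2. $\square$

### D. Proof of Theorem 2.3 b)

Let $\mathcal A$ contain all cells, let $L=3N$, and let the $z_i$ be i.i.d. and uniform. For $1\le|S|\le k$, set
$$t_S=E_\omega\prod_{i\in S}u_\omega(z_i),\qquad\omega\sim\Pi_{kT}.$$
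Formula (9) does not use (S). It shows that $t_S=0$ for odd $|S|$, and that $E[u_\omega(z)u_\omega(z')]=(\delta^2/2)1_{\{z=z'\}}$. For even $|S|=j$, with $\omega'$ an independent copy of $\omega$, it follows that
$$E[t_S^2]=E\langle u_\omega,u_{\omega'}\rangle_{\mathcal A}^j\le\delta^{2j-4}E\langle u_\omega,u_{\omega'}\rangle_{\mathcal A}^2=\frac{\delta^{2j}}{4T^d}.$$
Hence $E\sum_St_S^2\le T^{-d}\max\{1,L\delta^2\}^\kappa$.

Take $T=\lceil K_3N^{1/(2s+d/\kappa)}\rceil$, with $K_3$ so large that this bound is at most $e^{-2k}/2$. The event $G=\{\sum_St_S^2\le e^{-2k}\}$ then has probability at least $1/2$.

For each $\omega$, use the i.i.d. template with mean $u_\omega$. We add one template with mean zero, whose signs are drawn as follows.

1) On $G$, with probability $1/2$, draw $\omega\sim\Pi_{kT}$ and then independent signs with means $u_\omega(z_i)$.

2) On $G$, with the remaining probability, draw signs with $E\prod_{i\in S}\xi_i=-t_S$ for $1\le|S|\le k$. Lemma A2 provides such signs.

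3) Off $G$, draw independent fair signs.

Given the $z_i$, all correlations of orders $1,\dots,k$ vanish, so this is a template with mean zero.

Give it prior weight $1/2$, and spread the remaining weight according to $\Pi_{kT}$. Let $E'$ denote expectation when $\omega\sim\Pi_{kT}$ and $W$ is the i.i.d. template with mean $u_\omega$. The Bayes risk is at least
$$\tfrac14E'\big[\big(\|\hat u\|_{\mathcal A}^2+\|\hat u-u_\omega\|_{\mathcal A}^2\big)1_G\big]\ge\tfrac18P[G]\,E\|u_\omega\|_{\mathcal A}^2\ge\delta^2/32 .$$
Since $\delta^2\ge cN^{-2s\kappa/(2s\kappa+d)}$, Part b) follows from Lemmas 4.1 and 4.2. $\square$

### E. Proof of Theorem 2.3 c)

Here the dependence is placed in the design, using the finite-field construction that goes back to Joffe [11]. Let $L=\lfloor N/B\rfloor$, so that $m=L-1$ satisfies $N^{(m)}\ge B$. Let $T$ be a prime in $[N^{1/\tau},2N^{1/\tau}]$. Let $\mathcal A$ contain all cells, identified with $\mathbb F_T^d$.

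Choose distinct elements $b_1,\dots,b_L$ of the field with $T^\tau$ elements. Regard $v_i=(1,b_i,\dots,b_i^{k-1})$ as a vector in $\mathbb F_T^{k\tau}$. Any $k$ of these vectors are linearly independent, by Vandermonde's determinant.

Let $M$ be a uniformly distributed $d\times k\tau$ matrix over $\mathbb F_T$. The points $z_i=Mv_i$ are then uniform and $k$-wise independent. Given these points, draw independent signs with means $u_\omega(z_i)$. This is a template with mean $u_\omega$. Form the process of Lemma 4.2, and give $\omega$ the prior $\Pi_T$.

We have $P[J_i\ne J_{i+1}]=2/(L+1)$, so the expected number of changes in $J_1,\dots,J_N$ is at most $2B$. By Markov's inequality, with probability at least $1/(2B+1)$ the sample uses at most $2B+1$ copies of the template. The observed cells then span a subspace of dimension at most $k\tau(2B+1)<d$.

Condition on the observed cells, and suppose that they do not span $\mathbb F_T^d$. Choose $v\ne0$ orthogonal to all of them. The map
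$$\omega=(w,\theta)\mapsto\omega'=(w+2\pi v/T,\ \theta)\pmod{2\pi}$$
preserves both the prior and the conditional distribution of the sample. Moreover,
$$E\|u_\omega-u_{\omega'}\|_{\mathcal A}^2=\delta^2T^{-d}\sum_z\big(1-\cos(2\pi v\cdot z/T)\big)=\delta^2 .$$
As in (11), the conditional Bayes risk is at least $\delta^2/4$. By Lemma 4.2 ii), one of the processes has risk at least
$$\frac{c_\chi\delta^2}{4(2B+1)}\ge cN^{-2s/\tau}.$$
This completes the proof of Theorem 2.3. $\square$

## APPENDIX

The following results are known. We include short proofs of the first two in the forms used above.

*Lemma A1 (after Doukhan and Portal [8]):* Under Assumption 2.1, there is a constant $K_0=K_0(k,\Lambda)$ such that, for every real $\psi$ with $|\psi|\le1$ and every $l\ge1$,
$$E\Big|\sum_{i=1}^l\big(\psi(Z_i)-P\psi\big)\Big|^\kappa\le(K_0\sqrt l)^\kappa .$$

*Proof:* Put $\zeta_i=\psi(Z_i)-P\psi$ and $\alpha_k(0)=1$. Let $A_p$ be the sum of $|E[\zeta_{i_1}\cdots\zeta_{i_p}]|$ over $1\le i_1\le\dots\le i_p\le l$. Thus $A_1=0$.

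Split each tuple at its first largest gap. At most $pl(j+1)^{p-2}$ tuples have largest gap $j$. For variables measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$, we have $|\mathrm{cov}(F,G)|\le4\alpha\|F\|_\infty\|G\|_\infty$ [9, Theorem A.5]. Hence, for $2\le p\le\kappa$,
$$A_p\le\sum_{t=1}^{p-1}A_tA_{p-t}+2^{p+2}pl\sum_{j=0}^{l-1}(j+1)^{p-2}\alpha_k(j).$$
In the last sum, $(j+1)^{p-2}\le l^{p/2-1}(j+1)^{\kappa/2-1}$. Induction gives $A_p\le K(k,\Lambda)\,l^{p/2}$. The moment in question is at most $\kappa!\,A_\kappa$. $\square$

*Lemma A2 (O'Donnell and Zhao [19, proof of Theorem 1.1]):* Let real numbers $t_S$ be given for $S\subset\{1,\dots,n'\}$ with $1\le|S|\le k$. If $\sum_St_S^2\le e^{-2k}$, there is a distribution on $\{-1,1\}^{n'}$ with $E\prod_{i\in S}\xi_i=t_S$ for all these $S$.

*Proof:* Otherwise, a separating hyperplane gives a polynomial
$$g(\xi)=g_\emptyset+\sum_Sg_S\prod_{i\in S}\xi_i$$
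that is nonnegative on $\{-1,1\}^{n'}$ and satisfies $g_\emptyset+\sum_Sg_St_S<0$. Under the uniform distribution, polynomials of degree at most $k$ satisfy $\|g\|_2\le e^k\|g\|_1$ [18, Theorem 9.22]. Here $\|g\|_1=g_\emptyset$. The Cauchy–Schwarz inequality then gives $|\sum_Sg_St_S|\le g_\emptyset$, a contradiction. $\square$

*Lemma A3 (Bose and Chowla [4]):* For every prime $p$ and every $h\ge2$, there are $p$ integers in $[0,p^h)$ such that distinct multisets of $h$ of them have distinct sums.
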